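# The Cost of Uneven Action Gaps in Policy Learning, and the Value Mappings That Minimize It

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Seijen, Fatemi and Tavakoli conjectured that low discount factors fail under function approximation because they make action gaps differ in size across states. They proposed a logarithmic mapping as a remedy. We determine what this unevenness costs the best possible algorithm, for episodic tasks with one nonnegative terminal reward and a finite policy class that contains the optimal policy.

Suppose that returns are at most $K$ times the value of a state, that suboptimal actions are worth at most $\rho$ times that value, and that the discounted action gaps span a ratio $R$. The minimax number of episodes then grows as $R^\lambda$ with $\lambda=\ln K/\ln(K/\rho)$, up to $\ln^2R$ and factors independent of $R$. A power mapping attains this rate. For noise models that are bounded away from zero and include a noise-free case, the cost is $\Theta(\ln^2R)$ if the logarithm preserves the best action with a margin. If the logarithm can reverse the best action, every algorithm pays a power of $R$.

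For a single decision between two actions we prove two further results. Some value mapping is optimal up to an absolute constant for every closed noise model. For fixed $\rho$, $\widetilde\Theta(\sqrt K)$ rollouts per state are necessary and sufficient to remove the worst-case dependence on $R$.

## 1 Introduction

When rewards are sparse and the discount factor is low, values shrink exponentially with the distance to the reward. So does the action gap, the difference between the two best action-values of a state. Earlier work stressed the size of this gap (Farahmand, 2011; Bellemare et al., 2016). Van Seijen et al. (2019) found experimentally that neither its absolute nor its relative size explains the failure of low discount factors. They blamed its variation across states, and they reduced that variation by learning in a logarithmic space.

This leaves two questions. Is the variation an obstacle for all algorithms, or only for the usual ones? And which mapping is the right one? Pohlen et al. (2018) use essentially a square root, and Fatemi and Tavakoli (2022) prove convergence for a broad class of mappings, but convergence does not rank them. Small-loss bounds (Foster and Krishnamurthy, 2021; Ayoub et al., 2025) concern additive regret and assume a realizable value class. The relative-accuracy bounds of Cheng and Weare (2024) concern tabular prediction.

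We answer both questions for approximators that represent the optimal policy. We hold the relative gap and the relative noise fixed, so that each state is easy when taken alone, and vary only the ratio between the largest and smallest gap. This ratio turns out to be an information-theoretic obstacle, and we find its exact exponent. The optimal response is a value mapping whose form is dictated by the noise. We then determine how many repeated rollouts from one state make the obstacle disappear.

## 2 Problem Setting

Consider a finite episodic Markov decision process with bounded episode length and discount factor $\gamma\in(0,1]$. The only reward is a possibly random $r\ge0$ on the last transition. If it arrives after a delay of $\tau$ steps, the return is $G=\gamma^\tau r$. A *decision state* is one with more than one action, and every episode starts in one. There are at most $A\ge2$ actions per state and at most $D\ge1$ decisions per episode.

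Let $\pi^*$ be the optimal policy, $V^*$ its value, and $AG(s)$ the action gap. Let $G(s,a)$ be the random return from $s$ when $a$ is taken and $\pi^*$ is followed afterwards.

Fix $K>1$ and $\rho\in(0,1)$. Let $\mathcal N_{K,\rho}$ be the set of pairs of distributions, written $(X,Y)$, with
$$0\le X,Y\le K,\qquad \mathbb EX=1,\qquad \mathbb EY\le\rho .$$
A *noise model* is a nonempty subset $\mathcal N\subseteq\mathcal N_{K,\rho}$. A task has noise $\mathcal N$ if, at every decision state and for every $a\ne\pi^*(s)$, we have $V^*(s)>0$ and
$$\left(\frac{G(s,\pi^*(s))}{V^*(s)},\ \frac{G(s,a)}{V^*(s)}\right)\in\mathcal N .$$
In particular, $(1-\rho)V^*(s)\le AG(s)\le V^*(s)$. The task has *gap ratio* at most $R$ if
$$g\le\gamma^tAG(s)\le Rg$$
whenever the decision state $s$ can be reached at time $t$. The known unit $g>0$ affects none of our bounds, so the absolute size of the gaps plays no role.

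The learner knows $\gamma,\mathcal N,g,R$ and a class $\Pi$ of at most $2^d$ deterministic policies that contains $\pi^*$. It plays episodes in any adaptive way and may output any policy. The error $\operatorname{err}(\pi)$ is the probability that an episode under $\pi$ contains a suboptimal action.

For an integer $d\ge1$ and $0<\varepsilon\le1/8$, let $n^*$ be the least number of episodes such that, for every such $\Pi$, some learner achieves error at most $\varepsilon$ with probability at least $0.9$ on every such task.

## 3 Analysis of Action-Gap Effects

In a task with one decision, $O(K(1-\rho)^{-2}\ln(A/\delta))$ rollouts per action identify the best action of a given state with probability $1-\delta$. A tabular learner is therefore unaffected by $R$. The effects below come from generalizing across states.

### 3.1 Effect on Unmapped Returns

Take two start states whose two actions have deterministic returns $(1,\rho)$ and $(R,\rho R)$. Suppose we compare the two constant policies by their total return over $n$ episodes with random actions.

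Let the second state have probability $1/n$. With probability at least $1/(2e)$, it is seen exactly once and the wrong action is played there. If $n<\rho R$, that episode outweighs all others and the wrong policy wins. Unmapped returns thus need order $R$ episodes even without noise. Foster and Krishnamurthy (2021) use a similar rare state against the squared loss. Taking logarithms repairs this example.

### 3.2 Effect on All Algorithms

No algorithm repairs the following *shortcut task*. Let $\gamma=1/2$, let the goal pay $1$, and let $H\ge2$ be an even time limit. Each start state has a distance $\tau\in\{0,2,\dots,H\}$ and two actions:

- The shortcut reaches the goal after $\tau$ steps with probability $1/2$, and fails otherwise.
- The safe route reaches it after $\tau+2$ steps, and fails if this exceeds $H$.

In every state the shortcut is worth at least twice the safe route. It has the same action label everywhere, and the learner only has to find this label.

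Assign distances independently to a large set of states. Let $\tau=H-2j$, where $j$ is the number of tails before the first head of a fair coin, capped at $H/2$. On a fresh state, both actions fail with probability $1/2$. For each $j\le H/2-2$, both arrive after $H-2j$ steps with probability $2^{-j-2}$. Their outcome distributions differ by only $2^{-H/2-1}$ in total variation. Every learner therefore needs order $2^{H/2}\asymp\sqrt R$ episodes. The cancellation is the one behind the two-envelope paradox (Broome, 1995).

The logarithms of these gaps are drawn from a distribution of bounded variance. Their standard deviation, which is the measure $\kappa$ of van Seijen et al., does not detect the difficulty. This is why we work with the ratio $R$.

If pseudorandom functions exist, the task remains hard for polynomial-time learners even when a small circuit represents $Q^*$ exactly (Appendix B).

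## 4 Optimal Value Mappings

We use one learning rule with different mappings $f$. Collect $n$ episodes, either with uniformly random actions or with a uniformly random member of $\Pi$ in each episode. Let $W_i(\pi)$ be zero if episode $i$ contains an action that $\pi$ would not take. Otherwise let it be the reciprocal of the probability that the behavior selects that episode's actions. Output
$$\hat\pi\in\arg\max_{\pi\in\Pi}\ \sum_{i=1}^nW_i(\pi)\,f(G_i).\tag{1}$$
Reusing episodes in this way goes back to Kearns et al. (1999). With the better of the two behaviors, the weights are at most $\Gamma:=\min(2^d,A^D)$.

We proceed in three steps. Formal statements and proofs are in Appendix A.

### 4.1 Worst-Case Noise

The mapping $f(x)=x^\alpha$ with $0<\alpha\le1$ compresses the ratio $R$ to $R^\alpha$. By Jensen's inequality it also penalizes noisy actions. On $\mathcal N_{K,\rho}$ we have $\mathbb EX^\alpha\ge K^{\alpha-1}$ and $\mathbb EY^\alpha\le\rho^\alpha$, so the best action is preserved when $\alpha$ exceeds
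$$\lambda=\frac{\ln K}{\ln(K/\rho)}.\tag{2}$$

Theorem 1 shows that no algorithm has a better exponent:
$$c\,\frac d\varepsilon R^\lambda\ \le\ n^*\ \le\ C\,\Gamma\,\frac d\varepsilon R^\lambda\ln^2R .$$
For fixed $d$, this holds however many decisions an episode contains.

With unit rewards, $G^\alpha$ is the return under the higher discount factor $\gamma^\alpha$. The shortcut task has $K=2$ and $\rho=1/2$, so $\lambda=1/2$. Here $\gamma^\lambda=1/\sqrt2$ is exactly the discount factor at which the two routes tie when $\tau<H$. On this task, the best exponent is obtained by raising the discount factor until the optimal policy is about to change.

### 4.2 General Noise Models

More knowledge of the noise can permit more compression. Let $f_\alpha(x)=(x^\alpha-1)/\alpha$ and $f_0=\ln$ be the mappings of Box and Cox (1964). Define the *margin*
$$M(\alpha)=\inf_{(X,Y)\in\mathcal N}\big(\mathbb Ef_\alpha(X)-\mathbb Ef_\alpha(Y)\big).$$

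Consider models that are bounded away from zero and include a noise-free pair. Theorem 2 shows that the logarithm separates the easy models from the hard ones. If $M(0)>0$, the cost is of order $\ln^2R$, and the logarithmic mapping attains it. If $M(0)<0$, every algorithm pays a power of $R$. With unit rewards, the second case means that the optimal action can be slower on average than another action.

In the second case, let $(-b,a)$ be the maximal interval around zero on which $M<0$. Provided that $M$ changes sign at its finite endpoints, the exponent is exactly
$$\left(\frac1a+\frac1b\right)^{-1}.$$
For finite $b$, it is attained by the difference of a positive and a negative power.

For one decision between two actions, Theorem 3 also covers the borderline cases. For every closed noise model, rule (1) with a suitable mapping is optimal among all algorithms up to an absolute constant.

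### 4.3 Repeated Rollouts

Van Seijen et al. counter Jensen's inequality by averaging within a state before taking the logarithm. This suggests asking how many returns from one state are needed.

Suppose there is one decision between two actions, and each sampled state comes with $k$ returns of each action. Theorem 4 shows that a power of $R$ remains unavoidable on $\mathcal N_{K,\rho}$ when $k\le\sqrt K/2$. For fixed $\rho$, some $k=O(\sqrt K\ln K)$ removes the dependence on $R$ entirely. For large $K$, this is far fewer than the $K$ rollouts that may be needed to see one nonzero return in a given state.

## 5 Discussion and Future Work

For policy learning with terminal rewards, the action-gap hypothesis holds for every algorithm, with the range of the gaps in place of their standard deviation. Value mappings attain the best exponent. The bias they introduce through Jensen's inequality marks a limit that other methods share.

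The lower bounds use large state spaces in which the scale of a state cannot be predicted. In a one-decision task, a learner that knows this scale up to a constant can divide it out. Our results therefore do not conflict with the chain experiments of van Seijen et al., where every state is revisited many times.

The upper bounds concern samples, not computation, and we do not analyze bootstrapped updates. It remains open whether the factor $\ln^2R$ in Theorem 1 is needed, and what the exact exponent is for $k$ rollouts.

## References

- A. Ayoub, D. Szepesvári, A. Bakhtiari, C. Szepesvári, D. Schuurmans. Rectifying regression in reinforcement learning. arXiv:2510.00885, 2025.
- M. Bellemare, G. Ostrovski, A. Guez, P. Thomas, R. Munos. Increasing the action gap: new operators for reinforcement learning. AAAI, 2016.
- G. Box, D. Cox. An analysis of transformations. *JRSS B*, 1964.
- J. Broome. The two-envelope paradox. *Analysis*, 1995.
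- X. Cheng, J. Weare. The surprising efficiency of temporal difference learning for rare event prediction. NeurIPS, 2024.
- A. Farahmand. Action-gap phenomenon in reinforcement learning. NeurIPS, 2011.
- M. Fatemi, A. Tavakoli. Orchestrated value mapping for reinforcement learning. ICLR, 2022.
- D. Foster, A. Krishnamurthy. Efficient first-order contextual bandits. NeurIPS, 2021.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. COLT, 2022.
- O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *JACM*, 1986.
- M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.
- L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- X. Mu, L. Pomatto, P. Strack, O. Tamuz. Background risk and small-stakes risk aversion. *AER: Insights*, 2024a.
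- X. Mu, L. Pomatto, P. Strack, O. Tamuz. Monotone additive statistics. *Econometrica*, 2024b.
- T. Pohlen et al. Observe and look further: achieving consistent performance on Atari. arXiv:1805.11593, 2018.
- L. Pomatto, P. Strack, O. Tamuz. Stochastic dominance under independent noise. *Journal of Political Economy*, 2020.
- H. van Seijen, M. Fatemi, A. Tavakoli. Using a logarithmic mapping to enable lower discount factors in reinforcement learning. NeurIPS, 2019.
- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

## A Proof of the Sample-Complexity Bounds

### A.1 Definitions and Theorems

Rescale rewards so that $g=1$. The positive constants $c,C,R_0$ may depend on $K,\rho,\mathcal N$, and on $\xi$ where it appears. They do not depend on $R,d,\varepsilon,A,D$ or $\gamma$. All statements are for $R\ge R_0$.

**Theorem 1.** *For $\mathcal N=\mathcal N_{K,\rho}$ and $\lambda$ as in (2),*
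$$c\,(d/\varepsilon)R^\lambda\le n^*\le C\,\Gamma\,(d/\varepsilon)R^\lambda\ln^2R .$$
*Rule (1) with $f(x)=x^{\lambda+(1-\lambda)/\ln R}$ attains the upper bound.*

**Theorem 2.** *Suppose that all pairs in $\mathcal N$ take values in $[\eta,K]$ for some $\eta>0$, and that $\mathcal N$ contains a pair of constants $(1,y_0)$.*

*(a) If $M(0)>0$, then $c\,(d/\varepsilon)\ln^2R\le n^*\le C\,\Gamma\,(d/\varepsilon)\ln^2R$. Rule (1) with $f=\ln$ attains the upper bound.*

*(b) If $M(0)<0$, let $(-b,a)$ be the maximal interval around $0$ on which $M<0$, allowing $b=\infty$. Put $\lambda_{\mathcal N}=(1/a+1/b)^{-1}$. Then for every $\xi>0$,*
$$n^*\ge c\,(d/\varepsilon)R^{\lambda_{\mathcal N}-\xi}.$$
*If $M$ takes positive values arbitrarily close to each finite endpoint, then rule (1) also gives $n^*\le C\,\Gamma\,(d/\varepsilon)R^{\lambda_{\mathcal N}+\xi}$.*

In Theorem 2, $M$ is an infimum of functions with a common local Lipschitz bound, so it is continuous. Since $M(1)\ge1-\rho$, we have $a<1$.

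**Theorem 3.** *Let $A=2$ and $D=1$, and let $\mathcal N$ be closed under weak convergence. There is a bounded continuous mapping, depending only on $\mathcal N$ and $R$, with which rule (1) needs at most an absolute constant times $n^*$ episodes.*

**Theorem 4.** *Let $A=2$, $D=1$ and $\mathcal N=\mathcal N_{K,\rho}$. Define $n_k^*$ like $n^*$, but count sampled start states, each of which comes with $k\ge1$ independent returns of each action.*

*(a) If $k\le\sqrt K/2$, then $n_k^*\ge c\,(d/\varepsilon)R^{\lambda_k}$, where $\lambda_k=\ln\!\big(3K/(4k^2)\big)/\ln(K/\rho)>0$.*

*(b) Let $q=(1-\rho)/K$. If $k\ge3+\ln(32/q)/(2\sqrt q)$, then $n_k^*\le C\,d/\varepsilon$.*

### A.2 Proof – part 1

This part proves the upper bounds in Theorems 1 and 2.

**Lemma 1.** *Suppose a rule maximizes a sum of i.i.d. scores over $\Pi$. Let $Z_\pi$ be the score of $\pi^*$ minus that of $\pi$ on one sample, and let $\Delta_\pi=\mathbb EZ_\pi$. Assume that for all $\pi\in\Pi$,*
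$$\Delta_\pi\ge\operatorname{err}(\pi)/c_1,\qquad|Z_\pi|\le c_2,\qquad\mathbb EZ_\pi^2\le c_2\Delta_\pi .$$
*Then $n\ge12c_1c_2d/\varepsilon$ samples suffice.*

*Proof.* If $\operatorname{err}(\pi)>\varepsilon$, Bernstein's inequality bounds the probability that $\pi$ scores at least as well as $\pi^*$ by $\exp(-n\Delta_\pi/(4c_2))\le e^{-3d}$. A union bound gives $2^de^{-3d}<0.1$. ∎

**Range of the returns.** At a decision state reached at time $t$, the discounted value $u=\gamma^tV^*(s)$ lies in $[1,R/(1-\rho)]$. After its last decision, any episode agrees with $\pi^*$. Hence $G\le KR/(1-\rho)$ under every policy. Under the assumptions of Theorem 2, also $G\ge\eta$.

**Optimality after mapping.** For $v>0$,
$$f_\alpha(vx)=v^\alpha f_\alpha(x)+f_\alpha(v).$$
So discounting already incurred does not change which continuation maximizes $\mathbb Ef_\alpha(G)$. If $M(\alpha)>0$, backward induction shows that $\pi^*$ maximizes this expectation from every state. Indeed, once $\pi^*$ is known to be a best continuation, the margin says that its current action is best.

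Fix $\pi\in\Pi$. Let $E$ be the event that the episode visits a state where $\pi$ and $\pi^*$ differ. Up to the first such visit the two policies generate the same distribution, so $E$ has probability $\operatorname{err}(\pi)$ under both.

Condition on the history up to that visit. Let $u$ be the discounted value there, and write $\mathbb E_*$ and $\mathbb E_\pi$ for the conditional expectations under the two policies. Under $\pi^*$ the return is distributed as $uX$. Under $\pi$ its mapped expectation is at most that of $uY$. Thus, whenever $M(\alpha)>0$,
$$\mathbb E_*f_\alpha(G)-\mathbb E_\pi f_\alpha(G)\ge u^\alpha M(\alpha).\tag{3}$$

For rule (1), $Z_\pi=(W(\pi^*)-W(\pi))f(G)$. Either the two weights are equal or one of them is zero. The importance-sampling identity therefore gives
$$\Delta_\pi=\mathbb E\big[\mathbf 1_E(\mathbb E_*f-\mathbb E_\pi f)\big],\qquad
\mathbb EZ_\pi^2\le\Gamma\,\mathbb E\big[\mathbf 1_E(\mathbb E_*f^2+\mathbb E_\pi f^2)\big],\tag{4}$$
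where $f$ abbreviates $f(G)$. We now treat three mappings.

**The logarithm.** Suppose $M(0)>0$. Then $|f|\le C\ln R$, and (3) gives $\Delta_\pi\ge M(0)\operatorname{err}(\pi)$. By (4), Lemma 1 applies with $c_1=1/M(0)$ and $c_2=C\Gamma\ln^2R$. This is the upper bound in Theorem 2(a).

**One power.** Let $f(x)=x^\alpha$ with $0<\alpha\le1$ and $m:=\alpha M(\alpha)>0$. Jensen's inequality gives $m\le1$ and $\mathbb E_*G^\alpha\le u^\alpha$. By (3),
$$\mathbb E_*G^\alpha-\mathbb E_\pi G^\alpha\ge mu^\alpha,\qquad
\mathbb E_*G^\alpha+\mathbb E_\pi G^\alpha\le\frac2m\big(\mathbb E_*G^\alpha-\mathbb E_\pi G^\alpha\big).\tag{5}$$
Since $u\ge1$ and $0\le f\le CR^\alpha$, Lemma 1 applies with $c_1=1/m$ and $c_2=C\Gamma R^\alpha/m$. Hence
$$n^*\le C\,\Gamma\,(d/\varepsilon)\,R^\alpha/m^2.\tag{6}$$

On $\mathcal N_{K,\rho}$, we have $X^\alpha\ge K^{\alpha-1}X$ and $\mathbb EY^\alpha\le\rho^\alpha$. Using $(K/\rho)^\lambda=K$, for $\lambda<\alpha\le1$ we obtain
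$$m\ge K^{\alpha-1}-\rho^\alpha=\rho^\alpha\big((K/\rho)^{\alpha-\lambda}-1\big)\ge\rho\,(\alpha-\lambda)\ln(K/\rho).$$
Taking $\alpha=\lambda+(1-\lambda)/\ln R$ in (6) proves the upper bound in Theorem 1. Taking $\alpha$ close to $a$ with $M(\alpha)>0$ proves the one in Theorem 2(b) when $b=\infty$.

**Two powers.** For finite $b$, choose $\alpha<1$ close to $a$ and $\beta$ close to $b$, with $M(\alpha)>0$ and $M(-\beta)>0$. By (3), and since $\mathbb E_*G^{-\beta}\le(\eta u)^{-\beta}$,
$$\mathbb E_\pi G^{-\beta}-\mathbb E_*G^{-\beta}\ge\beta M(-\beta)u^{-\beta},\qquad
\mathbb E_\pi G^{-\beta}+\mathbb E_*G^{-\beta}\le C\big(\mathbb E_\pi G^{-\beta}-\mathbb E_*G^{-\beta}\big).\tag{7}$$
Let
$$f(x)=(x/z)^\alpha-(x/z)^{-\beta},\qquad z=R^{\alpha/(\alpha+\beta)}.$$
On the range of the returns, $|f|\le CR^{\alpha\beta/(\alpha+\beta)}$. One of $(u/z)^\alpha$ and $(u/z)^{-\beta}$ is at least $1$. Adding (5) and (7) with weights $z^{-\alpha}$ and $z^\beta$ therefore gives
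$$\mathbb E_*f-\mathbb E_\pi f\ge c,\qquad\mathbb E_*|f|+\mathbb E_\pi|f|\le C(\mathbb E_*f-\mathbb E_\pi f).$$
Lemma 1 applies with $c_1=C$ and $c_2=C\Gamma R^{\alpha\beta/(\alpha+\beta)}$. The exponent tends to $\lambda_{\mathcal N}$ as $(\alpha,\beta)\to(a,b)$. ∎

### A.3 Proof – part 2

This part proves the lower bounds in Theorems 1 and 2. They use one decision between two actions.

A *type* is a triple $(v,X,Y)$ with $(X,Y)\in\mathcal N$ and $v(1-\mathbb EY)\in[1,R]$. It describes a start state whose optimal and suboptimal actions return $vX$ and $vY$. Every $v\in[1/(1-\rho),R]$ is allowed. The logarithmic length of this interval is $L=\ln((1-\rho)R)$.

Given a distribution over types, let $P$ and $Q$ be the resulting laws of $vX$ and $vY$. Put
$$h^2=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le\|P-Q\|_1 .$$

The next lemma is Assouad's argument, with types hidden in a large state space as in Foster et al. (2022).

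**Lemma 2.** *Every distribution over types gives $n^*\ge d/(128\varepsilon h^2)$. The same holds for $n_k^*$ if $P$ and $Q$ denote the joint laws of the $2k$ returns when action 1 and action 2, respectively, are optimal.*

*Proof.* Take $d$ groups of $N$ start states. Each group has probability $8\varepsilon/d$, spread uniformly. Put the remaining probability on one state of a fixed type, where action 1 is optimal. Draw $\sigma$ uniformly from $\{1,2\}^d$, and make action $\sigma_j$ optimal throughout group $j$. Let $\Pi$ consist of these $2^d$ policies. Draw the types of the $Nd$ states independently.

Compare this with the experiment in which a state's type is redrawn at every visit. The two can be coupled to agree unless one of the $Nd$ states repeats, which has probability at most $n^2/N$.

In the second experiment, flip $\sigma_j$. Whichever action is played in group $j$, this exchanges $P$ and $Q$. So, given any past, the two laws of the next episode have Hellinger affinity $1-4\varepsilon h^2/d$. The two transcripts have affinity $(1-4\varepsilon h^2/d)^n$, and hence total variation at most $\sqrt{8n\varepsilon h^2/d}$.

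If $n\le d/(128\varepsilon h^2)$, this is at most $1/4$. In the original experiment, the output policy then errs on an expected fraction at least $3/8-n^2/N$ of the $Nd$ states. For large $N$ this exceeds $1/3$. A learner that succeeds on every task would have expected fraction at most $1/8+1/10$, a contradiction. ∎

**Theorem 1.** Let $J$ be the least integer with $(K/\rho)^J>(1-\rho)R$. For $0\le j<J$, give weight $K^{-j}$ to the following type:

- $v_j=(K/\rho)^j/(1-\rho)$;
- $X=K$ with probability $1/K$, and $X=0$ otherwise;
- $Y=\rho$ if $j\ge1$, and $Y=0$ if $j=0$.

Before normalization, $P$ has mass $K^{-j-1}$ at $Kv_j$. For $j\le J-2$, $Q$ has the same mass at the same point $\rho v_{j+1}$. At zero, the masses are $1-K^{-J}$ and $1$. The total weight is at least $1$, so
$$h^2\le2K^{-J}\le2\big((1-\rho)R\big)^{-\lambda}.$$
Lemma 2 finishes the proof. ∎

**Theorem 2(a).** Use the pair $(1,y_0)$ and $v=e^t/(1-\rho)$. Let $t$ have density $\psi^2$, where $\psi(t)=\sqrt{2/L}\sin(\pi t/L)$ on $[0,L]$ and $\psi=0$ elsewhere. Then
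$$h^2=\int\big(\psi(t)-\psi(t-\ln y_0)\big)^2dt\le(\ln y_0)^2\int\psi'(t)^2dt=\frac{\pi^2(\ln y_0)^2}{L^2}.$$
Lemma 2 finishes the proof. ∎

For Theorem 2(b) we need an exact cancellation with the thinnest possible tails. Pomatto et al. (2020) showed that adding suitable independent noise turns an ordering of means into stochastic dominance. Mu et al. (2024a,b) relate such dominance to exponential tails and exponential moments. The next lemma uses the same mechanism on log-returns. It controls both tails and lets the pair vary with the scale.

**Lemma 3.** *Under the assumptions of Theorem 2, suppose that $M<0$ on $[-\beta,\alpha]$, where $\alpha,\beta>0$. There is a joint distribution of a real number $t$ and a pair in $\mathcal N$ such that $e^tX$ and $e^tY$ have the same law, and $t$ has density at most $C\min(e^{\beta t},e^{-\alpha t})$. Here $C$ may depend on $\alpha$ and $\beta$.*

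*Proof.* For a pair $(X_i,Y_i)$, put
$$\phi_i(y)=\Pr(\ln X_i>y)-\Pr(\ln Y_i>y).$$
This function is bounded by $1$ and supported in $[\ln\eta,\ln K]$. Its transform is
$$\hat\phi_i(\theta):=\int\phi_i(y)e^{\theta y}dy=\mathbb Ef_\theta(X_i)-\mathbb Ef_\theta(Y_i).$$

By compactness, there are finitely many pairs $i=1,\dots,I$ such that, at each $\theta\in[-\beta,\alpha]$, some $\hat\phi_i(\theta)$ is negative. The functions $\chi_i=\max(0,-\hat\phi_i)$ are continuous, and on this interval
$$\sum_i\chi_i\hat\phi_i=-\sum_i\chi_i^2\le-c.\tag{8}$$

Let $\theta(t)$ equal $-\beta$ for $t\le0$ and $\alpha$ for $t\ge\ell$, and be linear in between. Define
$$w(t)=\exp\Big(-\int_0^t\theta\Big),\qquad w_i(t)=\chi_i(\theta(t))\,w(t),\qquad S=\sum_{i=1}^Iw_i*\phi_i,$$
where $*$ is convolution. Then
$$\frac{S(t)}{w(t)}=\sum_i\int\chi_i(\theta(t-y))\exp\Big(\int_{t-y}^t\theta\Big)\phi_i(y)\,dy .$$
The variable $y$ is bounded, and $\theta$ has Lipschitz constant $(\alpha+\beta)/\ell$. As $\ell\to\infty$, the right side therefore differs from $\sum_i\chi_i(\theta(t))\hat\phi_i(\theta(t))$ by $o(1)$, uniformly in $t$. By (8), we can fix $\ell$ so that $-Cw\le S<0$ everywhere.

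Give the constant pair the index $0$, so that $\phi_0=\mathbf 1_{[\ln y_0,0)}\ge0$. Define the nonnegative functions
$$\omega_0=-S,\qquad\omega_i=w_i*\phi_0\quad(1\le i\le I).$$
Their sum is positive and at most $Cw\le C'\min(e^{\beta t},e^{-\alpha t})$. Draw $(i,t)$ with density proportional to $\omega_i(t)$. The difference between the survival functions of $t+\ln X_i$ and $t+\ln Y_i$ is proportional to
$$\sum_{i=0}^I\omega_i*\phi_i=-S*\phi_0+S*\phi_0=0 .\qquad∎$$

**Theorem 2(b).** Take $0<\alpha<a$ and $0<\beta<b$. Condition the distribution of Lemma 3 on
$$-\frac{\alpha L}{\alpha+\beta}\le t\le\frac{\beta L}{\alpha+\beta}.$$
This removes probability at most $Ce^{-L\alpha\beta/(\alpha+\beta)}$. The interval has length $L$, so a fixed multiple $v$ of $e^t$ lies in $[1/(1-\rho),R]$. The two laws were equal before conditioning, and hence
$$h^2\le CR^{-\alpha\beta/(\alpha+\beta)}.$$
Choose $\alpha$ and $\beta$ so that $\alpha\beta/(\alpha+\beta)\ge\lambda_{\mathcal N}-\xi$, and apply Lemma 2. ∎

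### A.4 Proof – part 3

**Theorem 3.** We use Le Cam's (1986) idea of testing between convex hulls. Let $\mathcal C$ be the set of continuous functions from the compact range of returns to $[-1,1]$. Completing the square and approximating by continuous functions gives
$$\int\frac{(dP-dQ)^2}{dP+dQ}=\sup_{f\in\mathcal C}\Big(2\int f\,d(P-Q)-\int f^2\,d(P+Q)\Big).\tag{9}$$

Since $\mathcal N$ is closed, the types form a compact set, and so do the distributions over them. The expression inside the supremum is continuous and affine in that distribution, and continuous and concave in $f$. So (9) attains a minimum $\delta_R$ over distributions of types. This minimum is positive, because $P$ and $Q$ have different means. Since (9) is at least $h^2$, Lemma 2 gives
$$n^*\ge d/(128\varepsilon\delta_R).$$

By Sion's minimax theorem, the minimum and the supremum can be exchanged. Hence one $f\in\mathcal C$ satisfies, for every type,
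$$2\big(\mathbb Ef(vX)-\mathbb Ef(vY)\big)\ge\mathbb Ef(vX)^2+\mathbb Ef(vY)^2+\delta_R/2 .$$
Use rule (1) with this $f$ and uniformly random actions. By (4), Lemma 1 applies with $c_1=4/\delta_R$ and $c_2=4$. So $\lceil192d/(\varepsilon\delta_R)\rceil$ episodes suffice. ∎

Both halves of Theorem 4 use the Chebyshev polynomials $T_k$, in the manner of Wu and Yang (2019).

**Theorem 4(a).** Let $x_0,\dots,x_k$ be the extremal points of $T_k$, mapped affinely to $[1/K,1]$. Lagrange interpolation gives coefficients $\ell_i$ with $F(0)=\sum_i\ell_iF(x_i)$ for every polynomial $F$ of degree at most $k$. In particular, $\sum_i\ell_i=1$.

The $\ell_i$ alternate in sign, as do the extreme values of $T_k$. Therefore
$$\sum_i|\ell_i|=T_k\Big(\frac{K+1}{K-1}\Big)=\cosh(2ky),\qquad y=\operatorname{artanh}K^{-1/2}.$$
The negative coefficients thus have total absolute value $\zeta=\sinh^2(ky)$. The assumption gives $K\ge4$ and $2k/\sqrt K\le1$. Convexity of $\operatorname{artanh}$ and $\sinh$ on the positive axis then yields
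$$\zeta\le\frac{4k^2}{K}\sinh^2\big(\operatorname{artanh}\tfrac12\big)=\frac{4k^2}{3K}.$$

For return distributions $\mu,\nu$, define the signed measure
$$\Lambda(\mu,\nu)=\mu^{\otimes k}\otimes\nu^{\otimes k}-\nu^{\otimes k}\otimes\mu^{\otimes k}.$$
Put $z_j=\rho(K/\rho)^j/(1-\rho)$. Suppose that $\mu$ and $\nu$ are supported on $[0,z_{j-1}]$, and set $\mu_i=(1-x_i)\mu+x_i\delta_{z_j}$. The mean of $\mu_i$ lies between $z_j/K=z_{j-1}/\rho$ and $z_j$. So $(\mu_i,\nu)$ are the optimal and suboptimal returns of a type, provided that $j\ge1$ and $z_j\le R$.

The measure $\Lambda((1-x)\mu+x\delta_{z_j},\nu)$ is a polynomial in $x$ of degree at most $k$. Interpolation and antisymmetry give
$$\Lambda(\mu,\nu)=\sum_{\ell_i>0}\ell_i\Lambda(\mu_i,\nu)+\sum_{\ell_i<0}|\ell_i|\Lambda(\nu,\mu_i).\tag{10}$$
The first sum consists of types and has weight at least $1$. The second has weight $\zeta$, and its pairs are supported on $[0,z_j]$, so (10) applies to them at the next level.

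Start from $\Lambda(\delta_0,\delta_0)=0$ and expand for $J=\lfloor L/\ln(K/\rho)\rfloor$ levels. Then $z_J\le R$. We obtain a positive combination of types, of weight at least $1$, whose $\Lambda$ equals minus a remainder of norm at most $2\zeta^J$. After normalizing,
$$\|P-Q\|_1\le2\zeta^J\le CR^{-\lambda_k}.$$
Lemma 2 finishes the proof. ∎

**Theorem 4(b).** Let $m=\lceil\ln(32/q)/(4\sqrt q)\rceil$, so that $2m+1\le k$. Define
$$U(p)=\frac{T_m\big(\frac{1+q-2p}{1-q}\big)^2}{T_m\big(\frac{1+q}{1-q}\big)^2}=\sum_{i=0}^{2m}a_ip^i .$$
Then $U\ge0$ and $U(0)=1$. Since $T_m(\frac{1+q}{1-q})\ge e^{2m\sqrt q}/2$, we also have $U\le q/8$ on $[q,1]$.

At a sampled state, let $G_l^1$ and $G_l^2$ be the $l$-th returns of the two actions. For $j\in\mathbb Z$, let $B_{l,j}$ indicate that $\max(G_l^1,G_l^2)>2^j$, and let $p_j$ be its mean. Put
$$\hat U_j=\sum_{i=0}^{2m}a_i\prod_{l=1}^iB_{l,j},\qquad\varphi_j(x)=2^{-j}x\,\mathbf 1\{x\le2^j\},$$
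$$\hat S=\sum_{j\in\mathbb Z}\hat U_j\big(\varphi_j(G_k^1)-\varphi_j(G_k^2)\big).$$
We have $\sum_j\varphi_j(x)\le2$ for all $x\ge0$. So $|\hat S|\le4\sum_i|a_i|$, which does not depend on $R$.

Suppose that action 1 is optimal and the state has value $v$. By independence,
$$\mathbb E\hat S=\sum_jU(p_j)e_j,\qquad e_j:=\mathbb E\varphi_j(G_k^1)-\mathbb E\varphi_j(G_k^2)\ge2^{-j}v\,(1-\rho-Kp_j).$$
We bound the terms in three groups.

- Every term with $p_j\le q$ is nonnegative.
- The index with $Kv\le2^j<2Kv$ has $p_j=0$ and contributes at least $q/2$.
- The terms with $p_j>q$ sum to at least $-(q/8)\sum_j\mathbb E\varphi_j(G_k^2)\ge-q/4$.

Thus $\mathbb E\hat S\ge q/4$. By antisymmetry, $\mathbb E\hat S\le-q/4$ when action 2 is optimal.

Score a policy by $\hat S\,\mathbf 1\{\pi(s)=1\}$. Then $\Delta_\pi\ge(q/4)\operatorname{err}(\pi)$, $|Z_\pi|\le C$, and $\mathbb EZ_\pi^2\le C\operatorname{err}(\pi)$. Lemma 1 applies with constants that depend only on $K$ and $\rho$. ∎

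## B Exactly Representable Values

A pseudorandom function family consists of efficiently computable functions that no polynomial-time algorithm with query access can distinguish from a random function with non-negligible advantage (Goldreich et al., 1986).

**Proposition 1.** *Assume that such families exist. Consider shortcut tasks whose start state is uniform on $\{0,1\}^H$ and whose $Q^*$ is computed exactly by a circuit of a suitable fixed polynomial size. No learner whose training and output policy run in time polynomial in $H$ achieves error at most $1/8$ with probability $0.9$ on all these tasks.*

*Proof.* Given $F:\{0,1\}^H\to\{0,1\}^H$, let $j(s)$ be the number of leading zeros of $F(s)$, capped at $H/2$. Give $s$ the distance $H-2j(s)$, and implement delays by shared countdown states. If $F$ belongs to the pseudorandom family, then $Q^*$ has a circuit of polynomial size.

Build a distinguisher as follows. It chooses the shortcut's label at random and simulates the learner for its $n$ episodes, using queries to $F$. It accepts if the output policy takes the shortcut at a random state.

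For a successful learner and pseudorandom $F$, it accepts with probability at least $0.9\cdot7/8>3/4$. For a random $F$, the calculation of Section 3.2 applies until a start state repeats. The acceptance probability is then at most $1/2+n2^{-H/2}+n^22^{-H}$. Since $n$ is polynomial in $H$, this contradicts pseudorandomness. ∎
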